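# Outperforming Like-Minded Teachers: The Minimax Rate of Inverse Reinforcement Learning From Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the like-minded teachers model, a learner sees one trajectory from each of $n$ teachers, each of whom is optimal for a random perturbation of a linear reward with $d$ features. For Gaussian noise of scale $\sigma$ and discount factor $\gamma$, the known regret guarantee is $O(d\sigma/(1-\gamma))$, however many teachers there are. We show that, when the noise distribution is known, the minimax regret over all Markov decision processes is
$$\Theta\Big(\frac{d\sigma}{1-\gamma}\; n^{-1/(2d-2)}\Big).$$
This holds with absolute constants for $d\ge3$, $\gamma\ge 1/2$, $\sigma\le 1/\sqrt d$ and all large $n$. For general noise, we show that an optimal policy can be recovered in every Markov decision process exactly when zero lies in the support of the noise. This corrects a published impossibility theorem.

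## 1 Introduction

In *inverse reinforcement learning (IRL)*, a learner watches behavior in a *Markov decision process (MDP)* whose reward is hidden, and must then act well under that reward (Ng and Russell 2000; Abbeel and Ng 2004). Often the behavior comes from many people who agree only roughly on what is desirable.

Noothigattu, Yan, and Procaccia (2021), henceforth NYP, model such people as *like-minded teachers*: each optimizes an independently perturbed copy of one true reward. NYP prove that matching feature expectations performs about as well as the uniform mixture of the teachers' policies, and they bound the regret of that mixture. With $H=1/(1-\gamma)$ and Gaussian noise, their Theorems 3.2 and 4.1 give expected regret
$$O\big(d\sigma H+H\sqrt{d/n}\big). \tag{1}$$
The first term does not shrink with more data. Their Theorem 4.3 asserts that in the worst case no algorithm beats the uniform mixture, even with infinitely many teachers. They obtain better guarantees only for certain one-state MDPs, and leave the general case open.

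That impossibility theorem turns out to be false for Gaussian noise, and for many other distributions. This reopens the following question:

*How close to optimal can a learner get with $n$ like-minded teachers, when nothing is assumed about the MDP?*

**Our Model and Results.** We use the model of NYP. We let the learner know the noise distribution, as their impossibility theorem and their one-state algorithm do. The bound (1) does not need this knowledge, but some such knowledge is necessary for the regret to vanish (Section 5).

In Section 3 we treat arbitrary noise. Our learner fits a weight vector and then imitates *simulated* teachers who are less noisy than the real ones. It solves one MDP per teacher, and its regret tends to zero uniformly over MDPs whenever zero is in the support of the noise (Theorem 3.2). The support condition is also necessary (Theorem 3.3).

Section 4 contains the main result. For Gaussian noise and $d\ge3$, Theorem 4.1 replaces (1) by
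$$O\big(d\sigma H\,n^{-1/(2d-2)}+H^2\sqrt{d\ln (2n)/n}\big).$$
There is no dependence on the number of states or actions, on a reward gap, or on a condition number. Theorem 4.2 shows that the leading term is optimal up to an absolute constant, simultaneously in $n,d,\sigma$ and $H$.

**Related work.** Inverting choice probabilities under known utility shocks is classical in econometrics (Hotz and Miller 1993; Chiong, Galichon, and Shum 2016). The closest work to ours, after NYP, is that of Berthet et al. (2020) on perturbed linear optimizers. For a fixed full-dimensional polytope and noise with a positive smooth density, they show that the mean decision determines the weight vector, and that moment matching is asymptotically normal; see also Lin, Yin, and Liu (2026). Identifiability under such noise thus follows from their work, and the fitting step in Section 3 is their stochastic gradient method. Their asymptotic variance involves the inverse of a Hessian that can be arbitrarily ill-conditioned, so it gives no guarantee that is uniform over MDPs.

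A one-state MDP reveals which cell of a convex partition contains the teacher's weights. Gaussian mean estimation from such data is studied by Fotakis et al. (2021) and Kalavasis et al. (2026). Their rates require a quantitative information-preservation assumption. We make no such assumption, and the set of weights consistent with a trajectory need not be convex.

Other ways to surpass demonstrators use side information, such as the signs of the weights (Syed and Schapire 2008), rankings (Brown et al. 2019), or declared suboptimality levels (Kim et al. 2026). We know of no earlier uniform improvement of (1).

## 2 MDP Terminology

The learner knows an MDP with finite state and action sets, transition probabilities $T(s,a,s')$, an initial distribution, a discount factor $\gamma$, and features $\phi(s,a)\in[-1,1]^d$. Policies may be randomized and history dependent. A policy $\pi$ has feature expectation $\mu(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\phi(s_t,a_t)$, and its reward under weights $v$ is $\langle v,\mu(\pi)\rangle$.

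Let $\pi_v$ be the deterministic stationary policy that is optimal for $v$ from every state, with ties broken by a fixed order on the actions. Put
$$x(v)=\mu(\pi_v)/H,\qquad h(v)=\langle v,x(v)\rangle,\qquad \ell_v(\pi)=h(v)-\langle v,\mu(\pi)\rangle/H .$$
The function $h$ is convex, piecewise linear and positively homogeneous, and $\nabla h=x$ almost everywhere. We write $|\cdot|$ for the Euclidean norm. Since $\mu(\pi)/H\in[-1,1]^d$,
$$|\ell_v(\pi)-\ell_{v'}(\pi)|\le2\|v-v'\|_1 . \tag{2}$$
The definitions also give
$$\langle v-v',x(v)-x(v')\rangle=\ell_v(\pi_{v'})+\ell_{v'}(\pi_v)\ge0. \tag{3}$$

The true weights satisfy $|w^\star|\le1$. Teacher $i$ follows $\pi_{w^\star+\eta_i}$, where the $\eta_i$ are independent copies of a noise vector $\eta$. The learner sees steps $0,\dots,L$ of one trajectory $\tau_i$ per teacher. In our upper bounds we assume $L\ge\log_{1/\gamma}n$. The *regret* of a policy is $\operatorname{Reg}(\pi)=H\ell_{w^\star}(\pi)$.

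Finally, let $m(v)=\mathbb E\,x(v+\eta)$, and let $\Phi=H^{-1}\sum_{t\ge0}\gamma^t\phi(s_t,a_t)$ be the normalized feature sum of an infinite trajectory.

## 3 Outperforming the Uniform Mixture

For $r\in(0,\infty]$ let $p_r=\Pr[\|\eta\|_1\le r]$. When $p_r>0$, let $e_r=\mathbb E[\|\eta\|_1\mid\|\eta\|_1\le r]\le r$. The *cooled mixture* $\pi_{v,r}$ draws $\eta$ conditioned on $\|\eta\|_1\le r$ and then follows $\pi_{v+\eta}$.

**Lemma 3.1.** *For all $v,w\in\mathbb R^d$,*
$$\ell_w(\pi_{v,r})\le2e_r+\langle v-w,m(v)-m(w)\rangle/p_r .$$

*Proof.* By (2) and (3), for every $z$,
$$\ell_w(\pi_{v+z})\le2\|z\|_1+\langle v-w,\,x(v+z)-x(w+z)\rangle. \tag{4}$$
The last term is nonnegative. Its conditional expectation is therefore at most its unconditional expectation divided by $p_r$. □

So it suffices to make simulated teachers around $v$ match the features of the real ones. We need not estimate $w^\star$ itself. The next theorem is proved in Appendix A.

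**Theorem 3.2.** *For every noise distribution and every $r$ with $p_r>0$, there is an algorithm that solves $n$ MDPs and outputs a mixture $\hat\pi$ of cooled mixtures with*
$$\mathbb E\operatorname{Reg}(\hat\pi)\le H\Big(2e_r+\frac4{p_r}\sqrt{\frac dn}\Big).$$

Taking $r=\infty$ recovers (1). Letting $r$ tend slowly to zero makes the regret vanish.

For the infinite-data limit, let $\mathcal P(w)$ be the distribution of $\pi_{w+\eta}$.

**Theorem 3.3.** *Let the coordinates of $\eta$ be i.i.d. with distribution $\mathcal D$. The following are equivalent:*

1. *Zero belongs to the support of $\mathcal D$.*
2. *For every MDP there is a map that, for every $w^\star\in\mathbb R^d$, takes $\mathcal P(w^\star)$ to a randomized policy that is optimal for $w^\star$.*

*Proof.* Assume the first statement, so that $p_r>0$ for all $r>0$. Choose any $v$ with $\mathcal P(v)=\mathcal P(w^\star)$. Then $m(v)=m(w^\star)$, and Lemma 3.1 gives $\ell_{w^\star}(\pi_{v,r})\le2r$. The mixtures $\pi_{v,r}$ lie in a compact simplex, and any limit point as $r\to0$ is optimal.

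If the first statement fails, then $\mathcal D([-c,c])=0$ for some $c\in(0,1]$. Take one state, two actions with features $(\pm1,0,\dots,0)$, and $w^\star=(\pm c,0,\dots,0)$. Under both weight vectors a teacher follows the sign of the first noise coordinate, so $\mathcal P(w^\star)$ is the same. The two regrets of any policy sum to $2cH$. □

Theorem 3.3 contradicts Theorem 4.3 of NYP for every continuous $\mathcal D$ whose support contains zero. The error is in their Appendices F.2 and G. There a two-feature example is enlarged with features of true weight zero, and the teachers' distribution is taken to be unchanged. But the new coordinates also receive noise, so they do affect the teachers.

## 4 How Many Teachers Are Needed?

From now on $\eta\sim\mathcal N(0,\sigma^2I_d)$. Then $p_r$ is of order $r^d$ for small $r$, and Theorem 3.2 gives the rate $n^{-1/(2d+2)}$. We first improve this rate, and then show that the improvement is the best possible.

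### 4.1 The Regret Decays Like $n^{-1/(2d-2)}$

**Theorem 4.1.** *There are an absolute constant $C$ and an algorithm such that, for all $d\ge3$, $n\ge2$, $\sigma>0$, every MDP, and every $|w^\star|\le1$,*
$$\mathbb E\operatorname{Reg}(\hat\pi)\le C\Big(d\sigma H\,n^{-1/(2d-2)}+H^2\sqrt{\frac{d\ln(2n)}{n}}\Big).$$

We describe the algorithm for $2n$ teachers, which only affects $C$. Let $r=Kn^{-1/(2d-2)}$ for a large absolute constant $K$. If $r>1/2$ or $\sigma<1/n$, use Theorem 3.2 without cooling.

Otherwise divide all weights by $\sigma$. The noise becomes a standard Gaussian vector $Z$, and the true weights $v^\star=w^\star/\sigma$ lie in the ball of radius $\Lambda=1/\sigma\le n$. Let $P_v$ be the law of the infinite trajectory of $\pi_{v+Z}$, with expectation $\mathbb E_v$. Let $\operatorname{Hel}(v,v')$ be the Euclidean distance between the square roots of the probability vectors of the *observed* trajectory under $P_v$ and $P_{v'}$.

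1. **Pilot.** Fix a $(1/n)$-net $\mathcal V$ inside the ball with $|\mathcal V|\le(3n^2)^d$. Let $\tilde v\in\mathcal V$ maximize the likelihood of the first $n$ trajectories. Put
$$\varepsilon^2=2\ln(n|\mathcal V|)/n,\qquad\mathcal C=\{v\in\mathcal V:\operatorname{Hel}(v,\tilde v)\le\varepsilon\}.$$

2. **Variance-reduced feature matching.** Let $\mathcal F_t$ be the history up to $s_t$, and let $\mathcal F_t^+$ also include $a_t$. Define
$$\Pi f=\sum_{t=0}^L\big(\mathbb E_{\tilde v}[f\mid\mathcal F_t^+]-\mathbb E_{\tilde v}[f\mid\mathcal F_t]\big),\qquad Y=\Pi\Phi,\qquad\Sigma=\mathbb E_{\tilde v}YY^{\intercal}+4dH^2\varepsilon^2I .$$
Let $\bar Y$ be the average of $Y$ over the other $n$ trajectories. Choose $\hat v\in\mathcal C$ to minimize $|\Sigma^{-1/2}(\bar Y+m(\tilde v)-m(\hat v))|$.

3. **Cooling.** Draw $Z$ and follow $\pi_{\hat v+rZ}$.

The operator $\Pi$ removes the randomness caused by transitions, as doubly robust policy evaluation does (Jiang and Li 2016). The full analysis is in Appendix B.

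*Proof sketch of Theorem 4.1.* By (4), we must compare the feature mismatch between two populations at noise scale $r$ with their mismatch at scale $1$. Comparing densities costs a factor $r^{-d}$. The boundaries between the regions of optimal policies are cones, which reduces the cost to $r^{1-d}$.

One more factor of $r$ is gained in one of two ways. If the line through $v^\star$ and $\hat v$ stays away from the origin, then it crosses the nearby rays transversally, and integrating along it gains the factor. If the line passes near the origin, then a small mismatch forces $Y$ to have small variance along the line, and the gain is statistical. We end up balancing $r$ against $r^{2-d}/\sqrt n$. □

### 4.2 No Algorithm Has a Better Worst-Case Rate

**Theorem 4.2.** *For all $d\ge2$, $n\ge1$, $\sigma>0$ and $\gamma\in(0,1)$, there is an MDP with the following property. For every algorithm, even one that sees infinite trajectories, one of $w^\star=(\pm1,0,\dots,0)$ gives*
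$$\mathbb E\operatorname{Reg}(\hat\pi)\ge\frac{3\gamma H}4\min\Big\{1,\ \frac{(d-1)\sigma}{36(1+\sigma\sqrt d)}\,n^{-1/(2d-2)}\Big\}.$$

The proof is in Appendix C. In the construction, the sign of the first weight is worth about $\theta H$, but it affects only a fraction of order $\theta^{d-1}$ of the teachers. A random transition makes other teachers produce the same trajectories by chance, much as in randomized response (Warner 1965). This squares the number of teachers needed to detect the sign.

For $d\ge3$, the second term of Theorem 4.1 is of lower order in $n$. The two theorems therefore match.

**Corollary 4.3.** *Let $d\ge3$, $\gamma\ge1/2$ and $0<\sigma\le1/\sqrt d$. For all $n\ge n_0(d,\sigma,\gamma)$, the minimax expected regret over all MDPs and all $|w^\star|\le1$ lies between two absolute positive multiples of $d\sigma Hn^{-1/(2d-2)}$.*

Theorem 4.2 also gives a valid finite-sample form of NYP's negative conclusion. For $\sigma\le1/d$ and $\gamma\geq 1/2$, worst-case regret of order $d\sigma H$ is unavoidable with $2^{O(d)}$ teachers.

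## 5 Discussion

Like-minded Gaussian teachers always determine an optimal policy. In the range of Corollary 4.3, reaching a small regret $\epsilon$ takes $(\Theta(d\sigma H/\epsilon))^{2d-2}$ of them in the worst case.

Some knowledge of the noise is indispensable. Take the two-action MDP from the proof of Theorem 3.3, and bounded continuous noise with mean zero and a small median $c\ne0$. With first weight $-c$, the teachers' actions are fair coin flips. The same is true with first weight $c$ and the reflected noise, although the optimal action is then the opposite one.

Several questions remain. The algorithm of Theorem 4.1 searches an exponentially large net, and we do not know whether its rate can be attained efficiently. We have not proved a matching upper bound for $d=2$, nor determined the rate for one-state MDPs. We also make no optimality claim for the lower-order term.

# Appendix

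## A Proof of Theorem 3.2

Let $\Phi_i$ be the sum defining $\Phi$, restricted to the observed steps of $\tau_i$. Start at $v_1=0$. At step $i$, draw a fresh copy $\eta_i'$ of the noise and set $g_i=x(v_i+\eta_i')-\Phi_i$. Let $v_{i+1}$ be the projection of $v_i-\alpha g_i$ onto the unit ball, where $\alpha=1/(2\sqrt{dn})$. Output the uniform mixture of $\pi_{v_1,r},\dots,\pi_{v_n,r}$.

We use the standard analysis of Zinkevich (2003). Since $|g_i|^2\le4d$,
$$|v_{i+1}-w^\star|^2\le|v_i-w^\star|^2-2\alpha\langle g_i,v_i-w^\star\rangle+4d\alpha^2 .$$
Summing gives $\sum_i\langle g_i,v_i-w^\star\rangle\le2\sqrt{dn}$.

Given the past, the mean of $g_i$ differs from $m(v_i)-m(w^\star)$ by at most $\gamma^{L+1}\le1/n$ in each coordinate. Hence
$$\frac1n\sum_i\mathbb E\langle v_i-w^\star,m(v_i)-m(w^\star)\rangle\le2\sqrt{d/n}+2\sqrt d/n\le4\sqrt{d/n}.$$
Lemma 3.1 completes the proof. □

## B Proof of Theorem 4.1

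We work in the rescaled units, with $d\ge3$. The notation $a\lesssim b$ means $a\le C^db$ for an absolute constant $C$ that does not depend on $K$. In particular, it absorbs polynomial factors in $d$. The choice of $K$ will cancel these factors. We write $\|f\|_v=(\mathbb E_vf^2)^{1/2}$.

### B.1 A Second-Moment Bound for Trajectories

Let $V_v$ be the optimal value function for weights $v$. Define
$$\delta_v(s,a)=V_v(s)-\langle v,\phi(s,a)\rangle-\gamma\sum_{s'}T(s,a,s')V_v(s'),\qquad\psi_v=\frac1H\sum_{t\ge0}\gamma^t\delta_v(s_t,a_t).$$
Both take values in $[0,2H\|v\|_1]$. Rearranging the sum gives
$$H\big(\psi_v+\langle v,\Phi\rangle\big)=V_v(s_0)+\sum_{t\ge1}\gamma^t\big(V_v(s_t)-\mathbb E[V_v(s_t)\mid s_{t-1},a_{t-1}]\big). \tag{5}$$
Thus $\mathbb E_\pi\psi_v=\ell_v(\pi)$, which is the performance difference identity (Kakade and Langford 2002). Foster, Block, and Misra (2024) combine such sums with Hellinger bounds in imitation learning. We need the following estimate, whose first step is the classical energy inequality for increasing processes.

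**Lemma B.1.** *For every deterministic stationary policy $\pi$ and every $v$,*
$$\mathbb E_\pi\psi_v^2\le16\int_0^\infty\min_{\|v'-v\|_1\le b}\ell_{v'}(\pi)\,db .$$
*In particular, $\|\psi_v\|_v\le6d$.*

*Proof.* Let $\ell_v(s)$ denote $\ell_v(\pi)$ for the MDP started at $s$. It also satisfies (2). Put $\alpha_t=\gamma^t\delta_v(s_t,a_t)/H\ge0$. Then $\alpha_t$ is $\mathcal F_t$-measurable and $\mathbb E[\sum_{j\ge t}\alpha_j\mid\mathcal F_t]=\gamma^t\ell_v(s_t)$. Therefore
$$\mathbb E\psi_v^2\le2\,\mathbb E\sum_t\alpha_t\sum_{j\ge t}\alpha_j\le2\,\mathbb E\sum_t\alpha_t\ell_v(s_t)=8\int_0^\infty\mathbb E\sum_t\alpha_t\mathbf 1\{\ell_v(s_t)>4b\}\,db .$$

Fix $b$, and let $t_b$ be the first time at which $\ell_v(s_t)>4b$. The integrand is at most $\mathbb E[\gamma^{t_b}\ell_v(s_{t_b})]$, where the bracket is zero if $t_b=\infty$.

If $\|v'-v\|_1\le b$, then (2) gives $\ell_v(s_{t_b})\le2\ell_{v'}(s_{t_b})$. Moreover, $\mathbb E[\gamma^{t_b}\ell_{v'}(s_{t_b})]$ is the expectation of a tail of the nonnegative sum $\psi_{v'}$, so it is at most $\ell_{v'}(\pi)$. This proves the first claim.

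For $\pi=\pi_{v+z}$, the minimum is at most $2\|z\|_1$, and it vanishes for $b\ge\|z\|_1$. Hence $\|\psi_v\|_v^2\le32\,\mathbb E\|Z\|_1^2\le32d^2$. □

### B.2 Changing the Noise Scale

Throughout Sections B.2–B.5, fix $r\in(0,1/2]$ and distinct $v_0,v_1$ with $|v_0|\le|v_1|$. Write
$$u=v_1-v_0=\rho e,\qquad v_t=v_0+tu=p+a_te,$$
where $\rho>0$, $|e|=1$ and $p\perp e$. Then $a_1\ge|a_0|$ and $\rho\le2a_1$. Let $R=|p|$ be the distance from the line to the origin.

Let $f_s$ be the density of $\mathcal N(0,s^2I)$. Define $G_s(v)=\mathbb E\,h(v+sZ)$ and $Q_s(v)=u^\intercal\nabla^2G_s(v)u$. The *mismatch at scale $s$* is
$$\Delta_s=\mathbb E\langle u,x(v_1+sZ)-x(v_0+sZ)\rangle=\int_0^1Q_s(v_t)\,dt .$$

The distributional derivative $\nu=\partial_u^2h$ is a nonnegative combination of surface measures on the $(d-1)$-dimensional cones where two linear pieces of $h$ meet. In polar coordinates it therefore has the form $\lambda^{d-2}d\lambda\,M(d\omega)$, with $M$ a finite nonnegative measure on the unit sphere. Consequently
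$$Q_s(v)=\int f_s(y-v)\,\nu(dy)=\int I_s(\omega,v)\,M(d\omega),\qquad I_s(\omega,v)=\int_0^\infty f_s(\lambda\omega-v)\lambda^{d-2}d\lambda . \tag{6}$$
With $c=\langle\omega,v\rangle$, $b=|v-c\omega|$ and $\xi\sim\mathcal N(0,1)$,
$$I_s(\omega,v)=(2\pi s^2)^{-(d-1)/2}e^{-b^2/(2s^2)}\,\mathbb E(c+s\xi)_+^{d-2}. \tag{7}$$

Since $d\ge3$, the function $y\mapsto y_+^{d-2}$ is convex, so the last expectation is nondecreasing in $s$. It follows that
$$s^{d-1}Q_s(v)\text{ is nondecreasing in }s,\qquad\text{and so}\qquad\Delta_r\le r^{1-d}\Delta_1 . \tag{8}$$
Homogeneity of $h$ gives $G_s(cv)=cG_{s/c}(v)$. Together with (8), this yields
$$Q_s(cv)=Q_{s/c}(v)/c\le c^{d-2}Q_s(v)\qquad(c\ge1). \tag{9}$$

### B.3 Lines Far From the Origin

**Lemma B.2.** *Suppose $R\ge1$, and let $\zeta=\rho R/|v_1|$. Then $\Delta_r\lesssim r^{2-d}\Delta_1/\min(1,\zeta)$.*

*Proof.* By (6), it suffices to prove the same comparison between $\int_0^1I_r(\omega,v_t)dt$ and $\int_0^1I_1(\omega,v_t)dt$ for each $\omega$. Let $J$ be the set of $t\in[0,1]$ for which $v_t$ is within distance $1/2$ of the ray $\mathbb R_+\omega$.

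For $|y|\ge1/2$ we have $r^df_r(y)\le e^{-(r^{-2}-1)/8}f_1(y)\lesssim r^2f_1(y)$. Thus $I_r(\omega,v_t)\lesssim r^{2-d}I_1(\omega,v_t)$ for $t\notin J$. It remains to handle $J$, which we may assume is nonempty.

Let $b_t,c_t$ be the quantities in (7) for $v_t$. For $t\in J$ we have $c_t>0$ and $b_t\le1/2$, because $|v_t|\ge1$. Choose $t^*\in J$ maximizing $c_t$, and put $c^*=c_{t^*}$.

Let $\beta=|u-\langle u,\omega\rangle\omega|$. The distance from $\omega$ to $\mathbb Re$ is $\beta/\rho$, and the distance from $v_{t^*}$ to $\mathbb Re$ is $R$. So $R\le1/2+c^*\beta/\rho$. Since $R\geq 1$ and $c^*\le|v_1|$, this gives
$$\beta\ge\frac{\rho R}{2c^*}\ge\frac\zeta2 . \tag{10}$$

Put $F(c)=(2\pi)^{-(d-1)/2}\mathbb E(c+\xi)_+^{d-2}$, a nondecreasing function. Now $b_t^2$ is a nonnegative quadratic in $t$ with leading coefficient $\beta^2$. Hence (7) gives
$$\int_JI_r(\omega,v_t)\,dt\le r^{1-d}F(c^*)\int_{\mathbb R}e^{-b_t^2/(2r^2)}dt\le\sqrt{2\pi}\,r^{2-d}F(c^*)/\beta .$$

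For a lower bound at scale $1$, take a subinterval of $[0,1]$ with endpoint $t^*$ and length $l=\min(1/2,1/(4\beta))$. On it $b_t\le1$, and $|c_t-c^*|\le\rho l\le c^*/2$ by (10). Therefore
$$\int_0^1I_1(\omega,v_t)\,dt\ge l\,e^{-1/2}F(c^*/2).$$

Finally, $F(c^*)\le2^{d-2}F(c^*/2)$ by the monotonicity in $s$ noted after (7), and $\beta l\ge\min(1,\zeta)/4$ by (10). Comparing the last two displays proves the lemma. □

### B.4 Lines Near the Origin

**Lemma B.3.** *Suppose $R\le1$. Then $\|\psi_u\|_{v_1}^2\lesssim r^2+r^{2-d}\Delta_1$.*

*Proof.* Let $y=\max(1,a_1)e$, so that $u=\vartheta y$ with $0<\vartheta\le2$. Under $P_{v_1}$ the teacher's weights are $y+z$, where $z\sim\mathcal N(v_1-y,I)$ and $|v_1-y|\le\sqrt2$.

Set $s_-^2=8/9$ and $s_+^2=6/5$. Comparing Gaussian exponents shows that, for all $z$ and all $|q|\le\sqrt2$,
$$f_{s_-}(z)\lesssim f_1(z-q),\qquad\|z\|_1f_1(z-q)\lesssim f_{s_+}(z),\qquad f_{s_+}\lesssim f_{s_-}^{2/3}f_2^{1/3}. \tag{11}$$
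The third comparison uses $\frac56=\frac23\cdot\frac98+\frac13\cdot\frac14$.

*Reducing to curvature along a ray.* For fixed $z$ and $c\ge1$, let
$$g(c)=\langle u,x(cy+z)-x(y+z)\rangle .$$
By (3), $g\ge0$, and $g(1)=0$. For $b\in(0,1]$ we have $u+\vartheta bz=\vartheta b(y/b+z)$. So (3) also gives
$$\ell_{u+\vartheta bz}(\pi_{y+z})\le(1-b)\,g(1/b)\le g(1/b).$$
Apply Lemma B.1 to $\pi_{y+z}$. Its integrand vanishes beyond $\vartheta\|z\|_1$, and a change of variable yields
$$\mathbb E[\psi_u^2\mid z]\le16\,\vartheta\|z\|_1\int_0^1g(1/b)\,db .$$

The policy $\pi_{y/r+z}$ is optimal for $u+\vartheta rz$. So for $b<r$, (2) gives
$$g(1/b)\le g(1/r)+\ell_u(\pi_{y/r+z})\le g(1/r)+2\vartheta r\|z\|_1 .$$
By the second comparison in (11),
$$\vartheta\,\mathbb E\big[\|z\|_1g(c)\big]\lesssim\vartheta\langle u,\nabla G_{s_+}(cy)-\nabla G_{s_+}(y)\rangle=\int_1^cQ_{s_+}(c'y)\,dc' .$$
Combining these three displays, we obtain
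$$\|\psi_u\|_{v_1}^2\lesssim r^2+\int_0^1\!\int_1^{1/\max(b,r)}Q_{s_+}(cy)\,dc\,db=r^2+\int_1^{1/r}Q_{s_+}(cy)\frac{dc}c .$$

For $c\le2$, (9) gives $Q_{s_+}(cy)\lesssim Q_{s_+}(y)$. For $c\ge2$ we have $s_+/c\le s_-$, so (8) and (9) give $Q_{s_+}(cy)\le c^{d-2}Q_{s_-}(y)$. Since $d\ge3$,
$$\|\psi_u\|_{v_1}^2\lesssim r^2+Q_{s_+}(y)+r^{2-d}Q_{s_-}(y). \tag{12}$$

*Bounding $Q_{s_+}(y)$.* Differentiating $G_s(cy)=cG_{s/c}(y)$ twice at $c=1$ gives $y^\intercal\nabla^2G_s(y)y=s^2\partial_s^2G_s(y)$. Also
$$\partial_s^2G_s(y)=\int\big(h(y+z)-h(y)\big)\,\partial_s^2f_s(z)\,dz,\qquad|h(y+z)-h(y)|\le\|z\|_1 .$$
At $s=2$ this integral is bounded by a polynomial in $d$. Thus $Q_2(y)\lesssim1$.

By (6), the third comparison in (11), and Hölder's inequality, $Q_{s_+}(y)\lesssim Q_{s_-}(y)^{2/3}$. The weighted AM–GM inequality gives
$$Q_{s_-}(y)^{2/3}=(r^2)^{1/3}\big(Q_{s_-}(y)/r\big)^{2/3}\le r^2+r^{2-d}Q_{s_-}(y).$$
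So the middle term of (12) can be dropped.

*Bounding $Q_{s_-}(y)$.* For $t\in[3/4,1]$ we have $a_1/2\le a_t\le a_1$. Put $y_t=\max(1,a_t)e$. Then $y=cy_t$ for some $c\in[1,2]$, and $|v_t-y_t|\le\sqrt2$. By (9) and the first comparison in (11),
$$Q_{s_-}(y)\lesssim Q_{s_-}(y_t)\lesssim Q_1(v_t).$$
Integrating over $t\in[3/4,1]$ gives $Q_{s_-}(y)\lesssim\Delta_1$. □

### B.5 Combining the Two Cases

**Lemma B.4.** *Let $N$ be a seminorm on $\mathbb R^d$, and let $\kappa,\Xi\ge0$. Suppose that*

1. *$N(v)\le\|v\|_1$ for all $v$;*
2. *$N(v)\le\|\psi_v\|_{v_j}+\kappa$ for $v\in\{v_0,v_1,u\}$ and $j\in\{0,1\}$;*
3. *$\Delta_1\le\Xi\,(N(u)+\kappa)$.*

*Then $\Delta_r\lesssim r^{2-d}\Xi+r^{3-2d}\Xi^2+r^{1-d}\Xi\kappa$.*

*Proof.* If $R\le1$, Lemma B.3 gives $\Delta_1\lesssim\Xi\big(r+\sqrt{r^{2-d}\Delta_1}+\kappa\big)$. Hence $\Delta_1\lesssim\Xi r+\Xi^2r^{2-d}+\Xi\kappa$, and (8) finishes this case.

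Suppose $R\ge1$. By Lemma B.1, $N(v_j)\le6d+\kappa$, so $N(u)\le12d+2\kappa$. For a second bound, write $u=\alpha v_1+u'$ with $u'\perp v_1$. Then $|u'|=\zeta$ and $|\alpha|\le\rho/|v_1|\le\min(2,\zeta)$. So $N(u)\le(6d+\sqrt d)\zeta+2\kappa$.

Together these give $\Delta_1\lesssim\Xi\min(1,\zeta)+\Xi\kappa$. If the first summand is the larger, apply Lemma B.2. Otherwise apply (8). □

### B.6 Completing the Proof

*The fallback cases.* Without cooling, Theorem 3.2 gives regret at most $H(2d\sigma+4\sqrt{d/n})$. If $r>1/2$, then $1<2Kn^{-1/(2d-2)}$ and the claim follows. If $r\le1/2$ and $\sigma<1/n$, then $n\ge d$, so $d\sigma\le\sqrt{d/n}$ and the claim follows again. Assume from now on that neither case occurs.

*Reducing to the net.* Replace $v^\star$ by a point of $\mathcal V$ within distance $1/n$. This changes every loss by at most $2\sqrt d/n$. By Pinsker's inequality applied to the teachers' weights, it changes the law of the data by at most $1/\sqrt n$ in total variation. All losses lie in $[0,2\sqrt d\Lambda]$. We may therefore assume $v^\star\in\mathcal V$, at a cost of $2\sqrt d/n+2\Lambda\sqrt{d/n}$ in expected loss.

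*The pilot.* Apply Markov's inequality to the square root of the likelihood ratio. A fixed $v$ has likelihood at least that of $v^\star$ with probability at most $(1-\operatorname{Hel}(v,v^\star)^2/2)^n$. A union bound gives
$$\Pr[v^\star\notin\mathcal C]\le|\mathcal V|e^{-n\varepsilon^2/2}=1/n .$$
This event contributes at most $2\sqrt d\Lambda/n$ to the expected loss. Condition on a first sample for which $v^\star\in\mathcal C$. Note that $n^{-1/2}\le\varepsilon\lesssim\sqrt{\ln n/n}$.

For every $v'\in\mathcal C$ and every function $f$ of the observed trajectory, the triangle inequality gives
$$\big|\,\|f\|_{v'}-\|f\|_{\tilde v}\big|\le\varepsilon\sup|f| . \tag{13}$$

*The statistic $Y$.* All $P_v$ give positive probability to the same finite histories, so $Y$ is well defined under each of them. The part of $\Phi$ before time $t$ is $\mathcal F_t$-measurable, and the rest has sup norm at most $\gamma^t$. Hence $\|Y\|_\infty\le2H$.

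With $\mathcal F_{-1}^+$ trivial,
$$\mathbb E_{\tilde v}[\Phi\mid\mathcal F_L^+]-m(\tilde v)=Y+\sum_{t=0}^L\big(\mathbb E_{\tilde v}[\Phi\mid\mathcal F_t]-\mathbb E_{\tilde v}[\Phi\mid\mathcal F_{t-1}^+]\big).$$
Each term of the sum has mean zero under every $P_v$, because the law of $s_t$ given $\mathcal F_{t-1}^+$ does not depend on $v$. The conditional expectation on the left is within $2\gamma^{L+1}$ of $\Phi$ in sup norm. Thus
$$\|\mathbb E_{v^\star}Y+m(\tilde v)-m(v^\star)\|_\infty\le2/n . \tag{14}$$

*Checking conditions 1 and 2 of Lemma B.4.* Let $N(v)=\|\langle v,Y\rangle\|_{\tilde v}$ and $\kappa=8\sqrt dH\Lambda\varepsilon$. The operator $\Pi$ keeps a subset of the orthogonal martingale increments of its argument, so it is a contraction in $L^2(P_{\tilde v})$. This gives $N(v)\le\|v\|_1$.

Moreover, $\Pi$ annihilates the right side of (5). Indeed, the terms with index at most $t$ are $\mathcal F_t$-measurable, and the later terms have mean zero given $\mathcal F_t^+$. So $\langle v,Y\rangle=-\Pi\psi_v$, and $N(v)\le\|\psi_v\|_{\tilde v}$.

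Truncating $\psi_v$ at step $L$ decreases it by at most $2H\|v\|_1/n$. Apply (13) to the truncation. For $v'\in\mathcal C$ and $|v|\le2\Lambda$ we get
$$N(v)\le\|\psi_v\|_{v'}+2H\|v\|_1(\varepsilon+1/n)\le\|\psi_v\|_{v'}+\kappa .$$

*Checking condition 3.* Put $\Xi=2|\Sigma^{-1/2}(\bar Y+m(\tilde v)-m(v^\star))|$. By (13),
$$\mathbb E_{v^\star}\langle v,Y\rangle^2\le\big(N(v)+2\sqrt dH\varepsilon|v|\big)^2\le2v^\intercal\Sigma v .$$
After multiplication by $\Sigma^{-1/2}$, the bias in (14) has norm at most $1/(n\varepsilon)\le n^{-1/2}$. Hence
$$\mathbb E\,\Xi^2\le4(2d+1)/n\lesssim1/n .$$

Let $\{v_0,v_1\}=\{v^\star,\hat v\}$, ordered by norm. If they coincide, then $\Delta_r=0$. Otherwise the choice of $\hat v$ gives $|\Sigma^{-1/2}(m(v_1)-m(v_0))|\le\Xi$. Since $|u|\le2\Lambda$,
$$\Delta_1=\langle u,m(v_1)-m(v_0)\rangle\le\Xi\sqrt{u^\intercal\Sigma u}\le\Xi\,(N(u)+\kappa).$$

*The final bound.* Apply Lemma B.4 and take expectations. We have $r^{d-1}\sqrt n=K^{d-1}$ and $\kappa\lesssim H\Lambda\sqrt{\ln n/n}$. So for an absolute constant $C_0\ge1$ and every $K\ge1$,
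$$\mathbb E\,\Delta_r\le C_0^dK^{1-d}\big(r+H\Lambda\sqrt{\ln n/n}\big).$$
Choose $K=C_0^{3/2}$. Then $C_0^dK^{1-d}\le1$ for all $d\ge3$. By (4),
$$\mathbb E\,\ell_{v^\star}(\hat\pi)\le2dr+\mathbb E\,\Delta_r\le(2d+1)r+H\Lambda\sqrt{\ln n/n}.$$
The net and the failure of the pilot add at most $2dr+4\Lambda\sqrt{d/n}$. Multiplying by $H\sigma=H/\Lambda$ converts loss to regret and proves the theorem. □

## C Proof of Theorem 4.2

Let $k=d-1$, and let $\theta\le1$ be the minimum in the statement. Write weight vectors as $(a,y)\in\mathbb R\times\mathbb R^k$, and put $S=\sum_iy_i$.

*The MDP.* All features at the start state are zero. There are two kinds of action there.

- For each $\chi\in\{\pm1\}^k$, a *default* action leads to an absorbing state with features $(0,\chi/2)$.
- One *special* action leads to a uniformly random state $j\in\{\pm1\}$. There the agent picks $b\in\{\pm1\}$, receives the features $b\,(j\theta,1,\dots,1)$, and moves to an absorbing state with those same features.

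Actions can be duplicated so that all states share one action set.

In units of $\gamma H$, the best default action is worth $\|y\|_1/2$. The special action is worth
$$\tfrac12\big(|S+\theta a|+|S-\theta a|\big)=\max(|S|,\theta|a|).$$
A teacher who takes it picks $b=\operatorname{sign}(S+j\theta a)$. Apart from ties between duplicate actions, ties have probability zero.

*Comparing the two trajectory laws.* Let $P_\pm$ be the trajectory laws under $w^\star=(\pm1,0,\dots,0)$. Couple them by using the weights $(a,y)$ and $(-a,y)$ and the same $j$, where $a\sim\mathcal N(1,\sigma^2)$ and $y\sim\mathcal N(0,\sigma^2I_k)$ are independent.

The first actions agree. The second actions differ only if the special action is taken and $|S|\le\theta|a|$. This implies the event
$$B=\{\|y\|_1\le2\theta|a|\}.$$
Let $p=\Pr[B]$. Then $P_+$ and $P_-$ agree on the default trajectories, and they differ by at most $p/2$ on each of the four trajectories $(j,b)$.

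An $\ell_1$-ball of radius $t$ in $\mathbb R^k$ has volume $(2t)^k/k!$. Also $k!\ge(k/\mathrm e)^k$ and $(\mathbb E|a|^k)^{1/k}\le1+\sigma\sqrt k$. Bounding the density of $y$ by its maximum gives
$$p\le\frac{\mathbb E(4\theta|a|)^k}{k!\,(2\pi\sigma^2)^{k/2}}\le\Big(\frac{4.5\,\theta(1+\sigma\sqrt k)}{k\sigma}\Big)^k\le\frac{8^{-k}}{\sqrt n}.$$

If all coordinates of $y$ have sign $b$ and $B$ fails, then the teacher takes the special action and picks $b$. Each trajectory $(j,b)$ therefore has probability at least $(2^{-k}-p)/2\ge2^{-k-2}$ under both laws. Consequently
$$\operatorname{KL}(P_+^{\otimes n}\,\|\,P_-^{\otimes n})\le n\sum_\tau\frac{(P_+(\tau)-P_-(\tau))^2}{P_-(\tau)}\le n\,2^{k+2}p^2\le\frac18 .$$
By Pinsker's inequality, the two laws of the data are within $1/4$ in total variation.

*The regret.* Let $X\in[-1,1]$ be the first coordinate of $\mu(\hat\pi)$ divided by $\gamma H\theta$. The regret under $w^\star=(\pm1,0,\dots,0)$ is $\gamma H\theta(1\mp X)$. The average of the two expected regrets is
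$$\gamma H\theta\Big(1-\frac{\mathbb E_+X-\mathbb E_-X}2\Big)\ge\frac34\,\gamma H\theta,$$
so at least one of them is this large. □
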